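\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\setR}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\top}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\re}{Re}
\renewcommand{\labelenumi}{(\roman{enumi})}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Quadratic error bounds for generic smooth multiobjective optimization problems}
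\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tanabe, Fukuda, and Yamashita proved that, under a multiobjective proximal-PL inequality, their merit function dominates a multiple of the squared distance to the weak Pareto set.
That inequality fails on open sets of non-convex problems, even locally around the solutions.
We show that the error bound nevertheless holds, with a locally uniform constant, for an open and dense set of unconstrained problems with $m$ objectives of class~$C^4$ growing at least quadratically, whenever the number of variables is at least~$2m-3$.
No convexity, PL inequality, or algebraic structure is assumed.
The statement becomes false if $C^4$ is replaced by~$C^3$, if one linear constraint is allowed, or if the condition on the dimension is dropped.
When the proximal-PL inequality does hold, we improve the constant in the bound on the distance by a factor of four, which is optimal.
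\end{abstract}

\section{Introduction}
In multiobjective optimization, the objectives usually conflict, and the solutions form a continuum whose shape is not known in advance.
A feasible point is \emph{weakly Pareto optimal} when no other feasible point improves every objective strictly.
A \emph{merit function} measures the failure of this property by one nonnegative number, and an \emph{error bound} converts that number into an estimate of the distance to the solutions.

Consider the problem
\begin{equation} \label{eq:MOP}
    \min_{x \in S} \quad F(x),
\end{equation}
where $F = (F_1, \dots, F_m)^\T$ and $S \subseteq \setR^n$ is a nonempty closed convex set.
Its set~$X^*$ of weakly Pareto optimal points is the zero set of the merit function
\[
    u_0(x) := \sup_{x' \in S} \min_{i = 1, \dots, m} \{ F_i(x) - F_i(x') \}.
\]
We ask when there is $c > 0$ such that
\begin{equation} \label{eq:EB}
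    u_0(x) \ge c \dist(x, X^*)^2 \quad \text{for all } x \in S.
\end{equation}

Error bounds for such merit functions were obtained in 2009 by Liu, Ng, and Yang~\cite{LNY} for linear objectives, and in 2017 by Dutta, Kesarwani, and Gupta~\cite{DKG} for strongly convex ones.
The closest work to ours is that of Tanabe, Fukuda, and Yamashita~\cite[Theorem~6.3]{TFY}.
For composite objectives with $L$-smooth parts, they proved~\eqref{eq:EB} with $c = \tau L / 8$, assuming the multiobjective proximal-PL inequality with constant~$\tau$.
More recently, Han~\cite{Han} characterized the error bounds of linear problems.
For non-convex problems, Chen et al.~\cite[Lemma~3.7]{Chen} gave a H\"older bound, with an unspecified exponent, for a smoothed version of~$u_0$ with subanalytic data, and Jiao, Lee, and Pham~\cite{JLP} established H\"older-type weak sharp minima for a class of polynomial problems.

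When $m = 1$, quadratic growth needs no PL inequality in typical cases.
It follows from the density of Morse functions, and it is also generic in semialgebraic optimization~\cite{DIL}.
For several objectives, the structure of generic Pareto sets has been studied since Smale~\cite{Smale} and de~Melo~\cite{deMelo}, but the scalar argument meets two obstacles that small perturbations cannot remove.
First, stationary points that are not optimal may accumulate at~$X^*$, so even a local PL inequality fails (Example~\ref{ex:PL}).
Second, $X^*$ may contain points with a singular reduced Hessian (see the proof of Proposition~\ref{prop:C3}).

Our main result, Theorem~\ref{thm:main}, states that~\eqref{eq:EB} is generic in spite of these obstacles.
If $S = \setR^n$ and $n \ge 2m - 3$, it holds on an open and dense set of $C^4$ maps with at least quadratic growth.
This covers every dimension for two objectives, and any number of objectives when there are at least twice as many variables.
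Table~\ref{tab:results} lists this result together with its complements.

\begin{table}[htbp]
    \centering
    \caption{Validity of the error bound~\eqref{eq:EB}}
    \label{tab:results}
    \small
    \begin{tabular}{@{}lll@{}}
        \hline
        Problems & The bound~\eqref{eq:EB} & Reference \\
        \hline
        Composite, proximal-PL & holds with $c = \tau L/8$ & \cite{TFY} \\
        Composite, proximal-PL & holds with $c = \tau L/2$ (optimal) & Thm.~\ref{thm:PL} \\
        $C^4$, $S = \setR^n$, regular & holds for all nearby problems & Thm.~\ref{thm:regular} \\
        $C^4$, $S = \setR^n$, $n \ge 2m-3$ & holds on an open dense set & Thm.~\ref{thm:main} \\
        $C^3$, $S = \setR^3$, $m = 3$ & fails generically in an open set & Prop.~\ref{prop:C3} \\
        $C^4$, half-space, $m = n = 3$ & fails on an open set & Prop.~\ref{prop:constraint} \\
        $C^4$, $S = \setR^{17}$, $m = 18$ & fails on an open set & Prop.~\ref{prop:dimension} \\
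        \hline
    \end{tabular}
\end{table}

The proof describes~$X^*$ locally by a suitably normalized semi-infinite system, and shows that the residual of this system is~$O(\sqrt{u_0})$.
It draws on several known ideas.
The residual is converted into a distance by Robinson's stability theorem~\cite{Robinson}; the role of the corresponding constraint qualification in semi-infinite programming is classical~\cite{JTW}.
The estimate of the residual uses properties of square roots that go back to Glaeser~\cite{Glaeser} and to Fefferman and Phong~\cite{FP}.
Density is obtained by combining stratification with Sard's theorem, as in~\cite{Ioffe,DP}.

Section~\ref{sec:prelim} collects notation and tools, and Section~\ref{sec:PL} treats the proximal-PL case.
In Section~\ref{sec:regular} we define regular problems and prove the error bound around them.
Section~\ref{sec:generic} shows that they are dense, and Section~\ref{sec:examples} contains the counterexamples.

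\section{Preliminaries} \label{sec:prelim}
\subsection{Notations and definitions}
We write $\norm{\cdot}$ for the Euclidean norm, $B(x, r)$ for a closed ball, $J_F$ for the Jacobian of~$F$, and $\one := (1, \dots, 1)^\T$.
The letter~$C$ denotes positive constants that may change from line to line.
A \emph{cutoff} is a compactly supported $C^\infty$ function with values in~$[0, 1]$.
When the objective varies, we write $u_0^F$ and~$X^*(F)$.

For a $C^k$ map~$G$, let $\norm{G}_k \in [0, \infty]$ be the supremum of the absolute values of the partial derivatives of order $0, \dots, k$ of its components.
We equip
\[
    \cF^k := \Big\{ F \in C^k(\setR^n, \setR^m) \Bigm| \liminf_{\norm{x} \to \infty} F_i(x) / \norm{x}^2 > 0 \text{ for all } i \Big\}
\]
with the complete metric $\min\{1, \norm{F - G}_k\}$.
For level-bounded objectives on~$\setR^n$, this growth condition is necessary for~\eqref{eq:EB}, because $X^*$ is then bounded and $u_0 \le F_i - \min F_i$.

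Let $S = \setR^n$ and $F \in \cF^k$.
There are $\alpha, \beta > 0$ such that every $G \in \cF^k$ with $\norm{G - F}_0 \le 1$ satisfies, for all~$x$,
\begin{gather}
    u_0^G(x) \ge \min_i \{ G_i(x) - G_i(0) \} \ge \alpha \norm{x}^2 - \beta, \label{eq:coercive} \\
    \abs{u_0^G(x) - u_0^F(x)} \le 2 \norm{G - F}_0. \label{eq:u0 stable}
\end{gather}
The function $u_0^G$ is finite, and it is continuous since $\abs{u_0^G(x) - u_0^G(x')} \le \norm{G(x) - G(x')}$.
Hence $X^*(G)$ is a compact subset of $B(0, \sqrt{\beta / \alpha})$.
It is nonempty, as it contains the minimizers of~$G_1$.

It will be convenient to separate the mean of the objectives from their differences.
Set
\[
    \bar{F} := \frac{1}{m} \sum_{i = 1}^m F_i \quad \text{and} \quad Z_F := (F_1 - \bar{F}, \dots, F_{m - 1} - \bar{F})^\T.
\]
Let $a_1, \dots, a_{m - 1}$ be the standard basis of~$\setR^{m - 1}$, let $a_m := -\one$, and put $h(\zeta) := \max_i a_i^\T \zeta$.
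Then $F_i = \bar{F} + a_i^\T Z_F$, and
\begin{equation} \label{eq:phi}
    \phi_F(x, x') := \max_i \{ F_i(x') - F_i(x) \} = \bar{F}(x') - \bar{F}(x) + h(Z_F(x') - Z_F(x)).
\end{equation}
Thus $u_0^F(x) = -\inf_{x' \in S} \phi_F(x, x')$.
Since the numbers $a_i^\T \zeta$ sum to zero, each has absolute value at most $m h(\zeta)$, and so
\begin{equation} \label{eq:h}
    h(\zeta) \ge \norm{\zeta} / m^2.
\end{equation}
Variables ranging over~$\setR^0$ are understood to be absent.

\subsection{Stability of inequality systems and square roots}
We use Robinson's theorem in the following form.
\begin{theorem}[{\cite{Robinson}; see also \cite[Theorem~2.87]{BS}}] \label{thm:Robinson}
    Let $O \subseteq \setR^n$ be open, $\cU$ a metric space, and $\cK$ a closed convex cone in a Banach space~$\mathcal{Y}$.
    Let $H \colon O \times \cU \to \mathcal{Y}$ be Fr\'echet differentiable in its first variable, with $H$ and $D_s H$ continuous.
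    If $H(\bar{s}, F) \in \cK$ and
    \begin{equation} \label{eq:CQ}
        0 \in \interior \big( H(\bar{s}, F) + D_s H(\bar{s}, F) \setR^n - \cK \big),
    \end{equation}
    then there is $C > 0$ such that, for all $(s, G)$ near $(\bar{s}, F)$,
    \[
        \dist\big(s, \{ s' \in O \mid H(s', G) \in \cK \}\big) \le C \dist(H(s, G), \cK).
    \]
\end{theorem}

The first part of the next lemma is a one-sided Glaeser inequality~\cite{Glaeser}.
The second is the consequence of the Fefferman--Phong decomposition into squares~\cite{FP} that we need.
Both have short direct proofs.
\begin{lemma} \label{lem:sqrt}
    Let $M > 0$.
    \begin{enumerate}
        \item If $\gamma \in C^2([0, \infty))$, $\gamma \ge 0$, and $\gamma'' \le M$, then $\sqrt{\gamma(t)} \ge \sqrt{\gamma(0)} - \sqrt{M/2} \, t$ for all $t \ge 0$.
        \item If $\gamma \in C^4(\setR)$, $\gamma \ge 0$, $\gamma(0) > 0$, and $\gamma^{(4)} \le M$, then
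        \[
            \sqrt{\gamma(t)} \ge \sqrt{\gamma(0)} + \frac{\gamma'(0)}{2 \sqrt{\gamma(0)}} \, t - \sqrt{\frac{M}{24}} \, t^2 \quad \text{for all } t \in \setR.
        \]
    \end{enumerate}
\end{lemma}
\begin{proof}
    Replacing $\gamma$ by $\gamma + \varepsilon$ and letting $\varepsilon \searrow 0$, we may assume that $\gamma > 0$.

    (i): We have $0 \le \gamma(t) + \gamma'(t) s + M s^2 / 2$ for all $s \ge 0$.
    Hence $\gamma' \ge -\sqrt{2 M \gamma}$, that is, $(\sqrt{\gamma})' \ge -\sqrt{M / 2}$.

    (ii): Fix~$t$.
    By Taylor's formula, the quartic
    \[
        Q(s) := \sum_{j = 0}^3 \frac{\gamma^{(j)}(t)}{j!} s^j + \frac{M}{24} s^4
    \]
    is at least $\gamma(t + s)$, so it is positive on~$\setR$.
    Pairing conjugate roots, we can write $Q(s) = \abs{c_0 + c_1 s + c_2 s^2}^2$ for real~$s$, with $c_0 > 0$, complex $c_1, c_2$, and $\abs{c_2}^2 = M / 24$.
    Thus $\sqrt{Q(s)} \ge \re(c_0 + c_1 s + c_2 s^2)$, with equality at $s = 0$.
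    Therefore
    \[
        (\sqrt{\gamma})''(t) = (\sqrt{Q})''(0) \ge 2 \re c_2 \ge -2 \sqrt{M / 24},
    \]
    and integrating twice gives the claim.
\end{proof}

\section{The sharp error bound under the multiobjective proximal-PL inequality} \label{sec:PL}
In this section, $F_i = f_i + g_i$, where $\nabla f_i$ is $L$-Lipschitz continuous and $g_i \colon S \to \setR$ is convex and lower semicontinuous.
Following~\cite{TFY}, for $\ell > 0$ let
\[
    w_\ell(x) := \max_{x' \in S} \min_i \Big\{ \nabla f_i(x)^\T (x - x') + g_i(x) - g_i(x') - \frac{\ell}{2} \norm{x - x'}^2 \Big\},
\]
and let $W_\ell(x)$ be the maximizer.
The \emph{multiobjective proximal-PL inequality} with constant $\tau > 0$ reads
\begin{equation} \label{eq:PL}
    w_L(x) \ge \tau u_0(x) \quad \text{for all } x \in S.
\end{equation}
It is shown in~\cite[Sections~3 and~4]{TFY} that $u_0$ is lower semicontinuous, that $w_\ell$ vanishes exactly at the Pareto stationary points, and that $w_L \le (\ell / L) w_\ell$ for $\ell \ge L$.

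The bound in~\cite{TFY} comes from telescoping~$\sqrt{u_0}$ along the iterates of~$W_L$.
We adapt that argument by shortening the steps and telescoping the decrease that remains to be made.
This gives the optimal constant, and a bound for each objective separately.
The point~$\bar{x}$ below need not be the limit of the iterates of~$W_L$.

\begin{theorem} \label{thm:PL}
    Suppose that~\eqref{eq:PL} holds.
    Then, for each $x \in S$, there is $\bar{x} \in X^*$ such that
    \[
        F_i(x) - F_i(\bar{x}) \ge \frac{\tau L}{2} \norm{x - \bar{x}}^2 \quad \text{for all } i = 1, \dots, m.
    \]
    In particular, \eqref{eq:EB} holds with $c = \tau L / 2$.
    This constant cannot be increased for any $m$, $L$, and $\tau \in (0, 1]$.
\end{theorem}
\begin{proof}
    Fix $\ell > L$, and put $x^0 := x$, $x^{k + 1} := W_\ell(x^k)$, and $d_k := \norm{x^{k + 1} - x^k}$.
    By the descent lemma,
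    \[
        F_i(x^k) - F_i(x^{k + 1}) \ge \Delta_k := w_\ell(x^k) + \frac{\ell - L}{2} d_k^2 \quad \text{for all } i.
    \]
    Summing and using the definition of~$u_0$, we obtain
    \[
        V_k := \sum_{j \ge k} \Delta_j \le u_0(x^k) \le \frac{\ell}{\tau L} w_\ell(x^k) < \infty.
    \]
    Let $\kappa_\ell := (\tau L / 2)(1 - L / \ell)$.
    The inequality of arithmetic and geometric means gives
    \[
        V_k - V_{k + 1} = \Delta_k \ge \sqrt{2 (\ell - L) w_\ell(x^k)} \, d_k \ge 2 \sqrt{\kappa_\ell V_k} \, d_k.
    \]
    Hence $\sqrt{V_k} - \sqrt{V_{k + 1}} \ge \sqrt{\kappa_\ell} \, d_k$; this also holds if $V_k = 0$, since then $d_k = 0$.
    So $x^k$ converges to some $x_\ell \in S$ with $\kappa_\ell \norm{x - x_\ell}^2 \le V_0$.
    As $w_\ell(x^k) \to 0$, we have $u_0(x^k) \to 0$.
    Lower semicontinuity now yields $x_\ell \in X^*$ and
    \[
        \kappa_\ell \norm{x - x_\ell}^2 \le V_0 \le \min_i \{ F_i(x) - F_i(x_\ell) \} \le u_0(x).
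    \]
    Thus $x_\ell$ has a cluster point~$\bar{x}$ as $\ell \to \infty$, and, again by lower semicontinuity, $\bar{x}$ has the required properties.

    For the last statement, take $S = \setR^2$, $g_i = 0$, and $f_i(x) = L (\tau x_1^2 + x_2^2) / 2$ for all~$i$.
    Then $u_0 = f_1$ and $w_L(x) = L (\tau^2 x_1^2 + x_2^2) / 2 \ge \tau u_0(x)$, while $u_0(x) = (\tau L / 2) \dist(x, X^*)^2$ when $x_2 = 0$.
\end{proof}

The next example shows that neither a small perturbation nor a restriction to a neighborhood of~$X^*$ can enforce~\eqref{eq:PL}.
\begin{example} \label{ex:PL}
    Let $S = \setR$, $F_1(x) = (x + 2)^2$, and $F_2(x) = x^4 / 4 - x^3 / 3 - x^2$.
    The function~$F_2$ has a local minimum at~$-1$, a local maximum at~$0$, and a strictly lower minimum at~$2$.
    Let $\hat{x} \in (0, 2)$ satisfy $F_2(\hat{x}) = F_2(-1)$.
    Then $X^* = [-2, -1] \cup [\hat{x}, 2]$.
    On $(0, \hat{x})$ we have $F_1' > 0 > F_2'$, so $w_\ell = 0 < u_0$ there for every~$\ell$.
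    Since all critical points are nondegenerate, the same configuration occurs for every $G$ with $\norm{G - F}_2$ small.
\end{example}

\section{Error bounds for regular problems} \label{sec:regular}
In this section and the next, $S = \setR^n$.
\begin{definition}
    A map $F \in \cF^4$ is \emph{regular} if every $\bar{x} \in X^*(F)$ satisfies the following conditions.
    \begin{itemize}
        \item[(R1)] $\rank J_F(\bar{x}) \ge m - 1$.
        \item[(R2)] $\dist(\bar{x}, X^*(F + t q \one)) = O(t)$ as $t \searrow 0$, for each polynomial $q \colon \setR^n \to \setR$ of degree at most two.
    \end{itemize}
\end{definition}
Condition~(R1) is the rank assumption familiar from Smale's theory~\cite{Smale}.
Condition~(R2) involves only a finite-dimensional family of perturbations, but we will see that it controls all $C^4$-small ones.
Until Theorem~\ref{thm:regular}, we fix a regular~$F$ and a point $\bar{x} \in X^*(F)$.

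\subsection{A semi-infinite description of the weak Pareto set}
We first construct a chart at an arbitrary $\hat{x} \in X^*(F)$.
As there is no common descent direction at~$\hat{x}$, a convex combination of the vectors $\nabla F_i(\hat{x})$ vanishes.
By~(R1), every linear relation among them is a multiple of this one.
A nontrivial relation among the gradients of the components of~$Z_F$ would give a nontrivial relation whose coefficients sum to zero.
Hence $Z_F$ is a submersion at~$\hat{x}$.

Put $k := n - m + 1$, and choose $E \in \setR^{k \times n}$ so that
\[
    T_G(x) := (E (x - \hat{x}), Z_G(x)) \in \setR^k \times \setR^{m - 1}
\]
is a local diffeomorphism at~$\hat{x}$ for $G = F$.
By the inverse function theorem, the following holds for each sufficiently small $r > 0$.
For all $G$ near~$F$ in~$\cF^4$, the map~$T_G$ has a local inverse~$\psi_G$ on $B(T_F(\hat{x}), 3r)$, and $\psi_G(B(T_F(\hat{x}), r / 2))$ contains an open neighborhood~$V$ of~$\hat{x}$ independent of~$G$.
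Moreover, $\psi_G$ and $p_G := \bar{G} \circ \psi_G$ depend continuously on~$G$ in the $C^4$ norm.
In this chart,
\[
    G_i(\psi_G(y, z)) = p_G(y, z) + a_i^\T z.
\]

Weak Pareto optimality is a global property, so one chart is not enough.
The set $Y := \{ x \mid F_i(x) \le F_i(\bar{x}) \text{ for all } i \}$ is compact and contained in~$X^*(F)$.
Take a chart at $x^0 := \bar{x}$, with neighborhood~$V_0$.
Then take finitely many charts at points $x^1, \dots, x^N \in Y \setminus V_0$ (possibly none) whose neighborhoods~$V_j$ cover $Y \setminus V_0$.
We denote their data by $E_j, r_j, \psi_G^j, p_G^j$, and their centers by $s^j = (0, z^j)$, where $z^j := Z_F(x^j)$.
For $j \ge 1$, the radii are chosen so small that the compact image of~$\psi_F^j$ does not contain~$\bar{x}$.

Let $\bar{s} := s^0$, let $O$ be an open ball around~$\bar{s}$ of radius at most $\min_j r_j / 2$, and let $\cU$ be a neighborhood of~$F$ on which all $\psi_G^j$ and $p_G^j$ are defined and bounded in~$C^4$.
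Let $\Omega$ be the set of pairs $\omega = (j, \xi) \ne (0, 0)$ with $0 \le j \le N$, $\xi = (\eta, \zeta) \in \setR^k \times \setR^{m - 1}$, and $\norm{\xi} \le r_j$.
For $(s, G) \in O \times \cU$, define
\begin{equation} \label{eq:system}
    \begin{aligned}
        e(s, G) &:= \nabla_y p_G^0(s), \\
        b_{0, \xi}(s, G) &:= \frac{p_G^0(s + \xi) - p_G^0(s) - \nabla_y p_G^0(s)^\T \eta + h(\zeta)}{\norm{\eta}^2 + \norm{\zeta}}, \\
        b_{j, \xi}(s, G) &:= p_G^j(s^j + \xi + s - \bar{s}) - p_G^0(s) + h(z^j - z^0 + \zeta) \quad (j \ge 1).
    \end{aligned}
\end{equation}
Note that the arguments of the nonsmooth function~$h$ depend on neither $s$ nor~$G$.
For $x = \psi_G^0(s)$ and $x' = \psi_G^j(s^j + \xi + s - \bar{s})$, formula~\eqref{eq:phi} gives
\begin{equation} \label{eq:identity}
    \phi_G(x, x') =
    \begin{cases}
        e(s, G)^\T \eta + (\norm{\eta}^2 + \norm{\zeta}) \, b_{0, \xi}(s, G), & j = 0, \\
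        b_{j, \xi}(s, G), & j \ge 1.
    \end{cases}
\end{equation}
Finally, let $H := (e, (b_\omega)_{\omega \in \Omega})$, $\mathcal{Y} := \setR^k \times \ell^\infty(\Omega)$, and
\[
    \cK := \{ (0, b) \in \mathcal{Y} \mid b_\omega \ge 0 \text{ for all } \omega \in \Omega \}.
\]

\begin{lemma} \label{lem:smooth}
    The map~$H$ takes values in~$\mathcal{Y}$ and is Fr\'echet differentiable in~$s$.
    Both $H$ and $D_s H$ are continuous on $O \times \cU$.
\end{lemma}
\begin{proof}
    For any $C^2$ function~$f$ on $B(\bar{s}, 3 r_0)$, moving first by $(\eta, 0)$ and then by $(0, \zeta)$ shows that
    \begin{equation} \label{eq:Taylor}
        \abs{f(s + \xi) - f(s) - \nabla_y f(s)^\T \eta} \le C \norm{f}_2 (\norm{\eta}^2 + \norm{\zeta}).
    \end{equation}
    Apply this to the derivatives of~$p_G^0$ of order at most two, and note that $h(\zeta) \le C \norm{\zeta}$.
    We find that $b_{0, \xi}(\cdot, G)$ is bounded in~$C^2$, uniformly in $\xi$ and~$G$.
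    Applying~\eqref{eq:Taylor} to the derivatives of $p_G^0 - p_{G'}^0$ of order at most one, we get
    \[
        \norm{b_{0, \xi}(\cdot, G) - b_{0, \xi}(\cdot, G')}_1 \le C \max_j \norm{p_G^j - p_{G'}^j}_3.
    \]
    The same two estimates are immediate for~$e$ and for $b_{j, \xi}$ with $j \ge 1$.
    Since they are uniform in~$\omega$, the lemma follows.
\end{proof}

\begin{lemma} \label{lem:description}
    After shrinking $O$ and~$\cU$, we have $\psi_G^0(s) \in X^*(G)$ if and only if $H(s, G) \in \cK$.
\end{lemma}
\begin{proof}
    Let $x = \psi_G^0(s)$.
    If $x \in X^*(G)$, then $\phi_G(x, \cdot) \ge 0$.
    In particular, $\eta \mapsto p_G^0(s + (\eta, 0))$ is minimal at~$0$, so $e(s, G) = 0$.
    Then~\eqref{eq:identity} shows that $b_\omega(s, G) \ge 0$ for all~$\omega$.

    Conversely, let $H(s, G) \in \cK$.
    Since $\norm{s - \bar{s}} \le r_j / 2$, each point of~$V_j$ has the form $\psi_G^j(s^j + \xi + s - \bar{s})$ with $\norm{\xi} \le r_j$.
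    Thus $\phi_G(x, \cdot) \ge 0$ on $\bigcup_j V_j$ by~\eqref{eq:identity}.
    The function $\phi_F(\bar{x}, \cdot)$ is continuous, coercive, and positive outside~$Y$.
    So it has a positive lower bound outside $\bigcup_j V_j$.
    As $\phi_G(x, \cdot)$ tends to it uniformly when $(s, G) \to (\bar{s}, F)$, we have $\phi_G(x, \cdot) > 0$ there if $O$ and~$\cU$ are small.
\end{proof}

\subsection{The constraint qualification}
We now show that~(R2) supplies the hypothesis of Theorem~\ref{thm:Robinson}.
\begin{lemma} \label{lem:CQ}
    Condition~\eqref{eq:CQ} holds.
\end{lemma}
\begin{proof}
    We omit the argument~$F$ from $e$ and~$b_\omega$.
    Choose $K$ so large that
    \[
        q_0(x) := \nabla \bar{F}(\bar{x})^\T (x - \bar{x}) - K \norm{x - \bar{x}}^2
    \]
    satisfies $q_0(x') \le \bar{F}(x') - \bar{F}(\bar{x}) - \norm{x' - \bar{x}}^2$ on the images of all the maps~$\psi_F^j$.
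    By~\eqref{eq:phi}, on these images we have
    \begin{equation} \label{eq:q0}
        q_0(x') \le \phi_F(\bar{x}, x') - h(Z_F(x') - Z_F(\bar{x})) - \norm{x' - \bar{x}}^2.
    \end{equation}

    Given $v \in \setR^k$, let $q(x) := q_0(x) + v^\T E_0 (x - \bar{x})$.
    Adding $t q$ to every objective changes neither $Z_F$ nor the charts.
    So~\eqref{eq:system} makes sense for $F + t q \one$, and gives the functions $e + t \hat{e}$ and $b_\omega + t \hat{b}_\omega$.
    Here $\hat{e}$ and $\hat{b}_\omega$ are obtained from~\eqref{eq:system} by replacing $p_G^j$ with $q \circ \psi_F^j$ and deleting~$h$.
    By~\eqref{eq:Taylor}, they are Lipschitz continuous in~$s$, uniformly in~$\omega$.
    Since $e(\bar{s}) = 0$, the chain rule gives $\hat{e}(\bar{s}) = v$.

    By~(R2), there are points $s_t = \bar{s} + O(t)$ with $\psi_F^0(s_t) \in X^*(F + t q \one)$.
    The first paragraph of the proof of Lemma~\ref{lem:description} uses only the charts, so it applies here and yields
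    \begin{equation} \label{eq:perturbed}
        e(s_t) + t \hat{e}(s_t) = 0 \quad \text{and} \quad b_\omega(s_t) + t \hat{b}_\omega(s_t) \ge 0 \quad \text{for all } \omega.
    \end{equation}
    Along some sequence $t \searrow 0$, the quotient $(s_t - \bar{s}) / t$ has a limit~$d$.
    The equation in~\eqref{eq:perturbed} gives $D e(\bar{s}) d = -v$.
    As $v$ is arbitrary, $D e(\bar{s})$ is surjective.

    Now take $v = 0$, so that $D e(\bar{s}) d = 0$.
    We claim that there is $\sigma > 0$ with
    \[
        \hat{b}_\omega(\bar{s}) \le b_\omega(\bar{s}) - \sigma \quad \text{for all } \omega \in \Omega.
    \]
    Apply~\eqref{eq:q0} and~\eqref{eq:identity} at $x' = \psi_F^j(s^j + \xi)$.
    For $j \ge 1$, the claim follows because $x'$ stays away from~$\bar{x}$.
    For $j = 0$, we have $e(\bar{s}) = \hat{e}(\bar{s}) = 0$, and the claim follows from
    \[
        h(\zeta) + \norm{x' - \bar{x}}^2 \ge \sigma (\norm{\eta}^2 + \norm{\zeta}),
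    \]
    which is a consequence of~\eqref{eq:h} and $\eta = E_0 (x' - \bar{x})$.

    Expanding the inequalities in~\eqref{eq:perturbed} with Lemma~\ref{lem:smooth}, we obtain
    \[
        0 \le (1 + t) b_\omega(\bar{s}) + t \nabla b_\omega(\bar{s})^\T d - t \sigma + o(t)
    \]
    along the sequence, uniformly in~$\omega$.
    Fix a small~$t$ in the sequence and put $\bar{d} := t d / (1 + t)$.
    Then
    \[
        D e(\bar{s}) \bar{d} = 0 \quad \text{and} \quad \inf_{\omega \in \Omega} \big\{ b_\omega(\bar{s}) + \nabla b_\omega(\bar{s})^\T \bar{d} \, \big\} > 0.
    \]
    Given $(v', b') \in \mathcal{Y}$, choose $d'$ with $D e(\bar{s}) d' = v'$ and $\norm{d'} \le C \norm{v'}$.
    If $(v', b')$ is small, then $H(\bar{s}, F) + D_s H(\bar{s}, F)(\bar{d} + d') - (v', b') \in \cK$.
    This proves~\eqref{eq:CQ}.
\end{proof}

\subsection{The residual and the error bound}
The denominator in~\eqref{eq:system} can be arbitrarily small, so it is not obvious that $u_0$ controls the violation of the system.
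The following lemma is the step for which four derivatives are essential.
Shrinking $O$ and~$\cU$ once more, we may assume that $u_0^G(\psi_G^0(s)) \le 1$ on $O \times \cU$.

\begin{lemma} \label{lem:residual}
    There is $C > 0$ such that
    \[
        \dist(H(s, G), \cK) \le C \sqrt{u_0^G(\psi_G^0(s))} \quad \text{for all } (s, G) \in O \times \cU.
    \]
\end{lemma}
\begin{proof}
    Let $x = \psi_G^0(s)$ and $\delta := \sqrt{u_0^G(x)} \le 1$.
    By Lemma~\ref{lem:description}, we may assume that $\delta > 0$.
    It suffices to show that $\norm{e(s, G)} \le C \delta$ and $b_\omega(s, G) \ge -C \delta$ for all~$\omega$.
    Since $\phi_G(x, \cdot) \ge -\delta^2$, \eqref{eq:identity} gives $b_{j, \xi}(s, G) \ge -\delta$ for $j \ge 1$.

    Let $\chi$ be a cutoff equal to one on $B(0, r_0)$ and supported in $B(0, 2 r_0)$.
    Define
    \[
        \Gamma(\eta, \zeta) := \chi(\xi) \big\{ p_G^0(s + \xi) - p_G^0(s) + h(\zeta) + \delta^2 \big\}, \quad \xi = (\eta, \zeta),
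    \]
    extended by zero to~$\setR^n$.
    The expression in braces is $\phi_G(x, \psi_G^0(s + \xi)) + \delta^2$, so $\Gamma \ge 0$.
    The function $\Gamma(\cdot, 0)$ is bounded in~$C^4$ uniformly in $(s, G)$.
    At the origin, its value is~$\delta^2$ and its gradient is $e := e(s, G)$.
    Along lines through the origin, parts (i) and~(ii) of Lemma~\ref{lem:sqrt} give, respectively,
    \[
        \frac{\norm{e}}{2 \delta} \le C \quad \text{and} \quad \sqrt{\Gamma(\eta, 0)} \ge \delta + \frac{e^\T \eta}{2 \delta} - C \norm{\eta}^2.
    \]

    Next, $h$ is linear on rays.
    So, for $\zeta \ne 0$, the function $t \mapsto \Gamma(\eta, t \zeta / \norm{\zeta})$ is $C^2$ on $[0, \infty)$, with a uniformly bounded second derivative.
    Lemma~\ref{lem:sqrt}~(i) gives $\sqrt{\Gamma(\eta, \zeta)} \ge \sqrt{\Gamma(\eta, 0)} - C \norm{\zeta}$.
    Combining these estimates with $(\sqrt{\Gamma} - \delta)^2 \ge 0$, we get
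    \[
        \Gamma(\eta, \zeta) - \delta^2 \ge 2 \delta \big( \sqrt{\Gamma(\eta, \zeta)} - \delta \big) \ge e^\T \eta - C \delta (\norm{\eta}^2 + \norm{\zeta}).
    \]
    For $0 < \norm{\xi} \le r_0$, this says that $b_{0, \xi}(s, G) \ge -C \delta$.
\end{proof}

We can now prove the error bound for all problems near a regular one.
\begin{theorem} \label{thm:regular}
    Let $F \in \cF^4$ be regular.
    Then there are $c, \varepsilon > 0$ such that
    \begin{equation} \label{eq:robust}
        u_0^G(x) \ge c \dist(x, X^*(G))^2
    \end{equation}
    for all $x \in \setR^n$ and all $G \in \cF^4$ with $\norm{G - F}_4 < \varepsilon$.
\end{theorem}
\begin{proof}
    Let $\bar{x} \in X^*(F)$.
    By Lemmas~\ref{lem:smooth}--\ref{lem:CQ}, Theorem~\ref{thm:Robinson} applies to~$H$ at $(\bar{s}, F)$.
    If $(x, G)$ is near $(\bar{x}, F)$, then $x = \psi_G^0(s)$ with $s$ near~$\bar{s}$.
    The maps~$\psi_G^0$ are uniformly Lipschitz continuous, so Lemmas~\ref{lem:description} and~\ref{lem:residual} give
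    \[
        \dist(x, X^*(G)) \le C \dist(H(s, G), \cK) \le C \sqrt{u_0^G(x)}.
    \]
    By compactness, there are an open set $U \supseteq X^*(F)$ and $c, \varepsilon > 0$ such that~\eqref{eq:robust} holds for $x \in U$ and $\norm{G - F}_4 < \varepsilon$.

    Outside~$U$, the continuous coercive function~$u_0^F$ is at least $2 \sigma$ for some $\sigma > 0$.
    By~\eqref{eq:u0 stable}, $u_0^G \ge \sigma$ there if $\varepsilon$ is small.
    For $x \notin U$, \eqref{eq:coercive} then yields
    \[
        \dist(x, X^*(G))^2 \le 2 \norm{x}^2 + \frac{2 \beta}{\alpha} \le \frac{2 u_0^G(x) + 4 \beta}{\alpha} \le \Big( \frac{2}{\alpha} + \frac{4 \beta}{\alpha \sigma} \Big) u_0^G(x).
    \]
    Decreasing~$c$ if necessary completes the proof.
\end{proof}

\section{Genericity of the error bound} \label{sec:generic}
Since Theorem~\ref{thm:regular} covers a whole neighborhood, it remains to find a dense set of regular maps.
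We obtain them from polynomials.
For a closed ball~$B$, let $X_B^*(P)$ be the weak Pareto set of~$P$ with feasible set~$B$.

\begin{lemma} \label{lem:polynomial}
    Let $n \ge 2m - 3$, let $B$ be a closed ball, and let $\mathcal{P}$ be the space of polynomial maps $\setR^n \to \setR^m$ of degree at most~$d$, where $d \ge 2$.
    Almost every $P \in \mathcal{P}$ has the following properties.
    \begin{enumerate}
        \item $\rank J_P(x) \ge m - 1$ for all $x \in \setR^n$.
        \item For each $\bar{x} \in X_B^*(P)$, we have $\dist(\bar{x}, X_B^*(P')) = O(\norm{P' - P})$ as $P' \to P$ in~$\mathcal{P}$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    (i): We may assume that $m \ge 2$.
    The $m \times n$ matrices of rank $r \le m - 2$ form a manifold~$\Sigma_r$ of codimension
    \[
        (m - r)(n - r) \ge 2 (n - m + 2) > n.
    \]
    Write $P(x) = P_0(x) + A x$, where $P_0$ has no linear term.
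    If~(i) fails, then $A$ is in the image of one of the smooth maps $\Sigma_r \times \setR^n \ni (M, x) \mapsto M - J_{P_0}(x)$.
    Their domains have dimension less than~$mn$, so their images are null sets.
    Fubini's theorem gives the claim.

    (ii): By the Tarski--Seidenberg theorem, the set $\{ (P, x) \mid x \in X_B^*(P) \}$ is semialgebraic.
    It is therefore a finite union of $C^\infty$ submanifolds~\cite[Chapter~2]{BCR}.
    By Sard's theorem, almost every~$P$ is a regular value of the projection onto~$\mathcal{P}$ restricted to each of them.
    For such~$P$ and any $\bar{x} \in X_B^*(P)$, the projection is a submersion at $(P, \bar{x})$ on a submanifold containing this point.
    Hence it has a smooth local section through $(P, \bar{x})$, which proves~(ii).
\end{proof}

The following theorem is our main result.
\begin{theorem} \label{thm:main}
    Let $S = \setR^n$ and $n \ge 2m - 3$.
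    There is an open and dense set $\mathcal{G} \subseteq \cF^4$ such that every $F \in \mathcal{G}$ satisfies
    \[
        u_0^F(x) \ge c \dist(x, X^*(F))^2 \quad \text{for all } x \in \setR^n
    \]
    with some $c > 0$.
    The same~$c$ works on a neighborhood of~$F$.
    Moreover, for each $d \ge 2$, the polynomial maps of degree at most~$d$ in $\cF^4 \setminus \mathcal{G}$ form a null set.
\end{theorem}
\begin{proof}
    Let $\mathcal{G}$ be the set of maps having a neighborhood on which~\eqref{eq:robust} holds with a common constant.
    It is open, and it contains all regular maps by Theorem~\ref{thm:regular}.

    Let $F \in \cF^4$, take $\alpha, \beta$ from~\eqref{eq:coercive}, and let $B := B(0, R)$ with an integer $R \ge \sqrt{2 \beta / \alpha}$.
    Suppose that $G \in \cF^4$ and $\norm{G - F}_0 \le 1$.
    Outside~$B$, we have $G_i(x) - G_i(0) \ge \alpha \norm{x}^2 / 2$ for all~$i$.
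    So, for a polynomial~$q$ of degree at most two and small $t \ge 0$, the origin strictly dominates every point outside~$B$ with respect to $G + t q \one$.
    Consequently,
    \[
        X^*(G + t q \one) = X_B^*(G + t q \one).
    \]
    Thus $G$ is regular whenever it agrees on~$B$ with a polynomial map having the two properties in Lemma~\ref{lem:polynomial}.

    Let $\chi$ be a cutoff equal to one on~$B$.
    By the Weierstrass theorem, $F$ can be approximated in~$C^4$ on the support of~$\chi$ by polynomial maps~$P$.
    After an arbitrarily small change of coefficients, $P$ has those two properties.
    Then $G := F + \chi (P - F)$ is regular and as close to~$F$ as we wish, so $\mathcal{G}$ is dense.

    Finally, if $F$ itself is a polynomial map, we can take $G = F$.
    It is regular unless it belongs to one of the countably many null sets given by Lemma~\ref{lem:polynomial} for $R = 1, 2, \dots$.
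\end{proof}

\begin{remark}
    The exponent two cannot be lowered near~$X^*$.
    If $G$ is close to $\norm{x}^2 \one$, its components are convex with bounded Hessians.
    A point $\bar{x} \in X^*(G)$ nearest to~$x$ minimizes a convex combination $\lambda^\T G$, and so $u_0^G(x) \le \lambda^\T (G(x) - G(\bar{x})) \le C \dist(x, X^*(G))^2$.
\end{remark}

\section{Necessity of the assumptions} \label{sec:examples}
We now show that none of the assumptions on smoothness, on the feasible set, and on the dimension can be removed from Theorem~\ref{thm:main}.

Each example starts from a polynomial model~$\tilde{F}$ such that $\tilde{F}(0) = 0$ and $\max_i \tilde{F}_i > 0$ on a punctured neighborhood of~$0$ in~$S$.
With a cutoff~$\chi$ that has small support and equals one near~$0$, we set
\[
    F(x) := \chi(x) \tilde{F}(x) + (1 - \chi(x)) \norm{x}^2 \one.
\]
Then $F \in \cF^4$, and $\phi_F(0, \cdot)$ has a positive lower bound on $S \setminus V$ for any neighborhood~$V$ of~$0$.
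Hence, when $(x, G)$ is close enough to $(0, F)$, the points outside~$V$ can be ignored in computing~$u_0^G(x)$.

In the first two examples, $m = n = 3$, so $n \ge 2m - 3$.
We write $x = (y, z) \in \setR \times \setR^2$ and take
\[
    \tilde{F}_i = \tilde{p} + a_i^\T z, \qquad \tilde{p}(y, z) = y^d + z_2 y^2 + z_1 y,
\]
with either $d = 4$ and $S = \setR^3$, or $d = 3$ and $S = \{ y \ge 0 \}$.
The required positivity follows from~\eqref{eq:h}.
If $\norm{G - F}_3$ is small, then $(y, z) \mapsto (y, Z_G(y, z))$ is $C^3$-close to the identity near~$0$.
We use it as a new coordinate system, again written $(y, z)$.
This preserves~$S$ and changes distances by a bounded factor.

On a small fixed cube $D = [-\rho, \rho]^3$, we then have $G_i = p + a_i^\T z$, where $p$ is $C^3$-close to~$\tilde{p}$ and $\norm{\nabla_z p} \le 1 / 9$.
By~\eqref{eq:h}, $p(y', z') + h(z' - z) \ge p(y', z)$ on~$D$.
Therefore, near the origin,
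\begin{equation} \label{eq:fiber}
    u_0^G(y, z) = p(y, z) - \min \{ p(y', z) \mid (y', z) \in D \cap S \}.
\end{equation}
Also, an interior point of $D \cap S$ at which $p_{yy} < 0$ is not weakly Pareto optimal, since a change of~$y$ alone decreases all the objectives.

\begin{proposition} \label{prop:C3}
    Let $m = 3$ and $S = \setR^3$.
    There is a nonempty open subset of~$\cF^3$ in which the maps satisfying~\eqref{eq:EB} for some $c > 0$ form a meager set.
\end{proposition}
\begin{proof}
    Take $d = 4$, and let $G$ be near~$F$ in~$\cF^3$.
    We first find a point of~$X^*(G)$ at which $p_{yy} = 0$.
    On~$D$, the derivative~$p_y$ is $C^1$-close to $4 y^3 + 2 z_2 y + z_1$.
    So it increases in~$z_1$ and, as $\rho$ is small, vanishes exactly on a graph $z_1 = \lambda(y, z_2)$ over $[-\rho, \rho]^2$.
    On this graph, $p_{yy}$ is uniformly close to $12 y^2 + 2 z_2$.
    By the intermediate value theorem, there is a small~$z_2^0$ with
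    \[
        \min_{\abs{y} \le \rho} p_{yy}(y, \lambda(y, z_2^0), z_2^0) = 0,
    \]
    and the minimum is attained at a small~$y^0$.
    Let $z^0 := (\lambda(y^0, z_2^0), z_2^0)$.
    Since $\lambda_y = -p_{yy} / p_{y z_1}$, the function $\lambda(\cdot, z_2^0)$ is nonincreasing.
    Hence $p_y(y, z^0)(y - y^0) \ge 0$ for $\abs{y} \le \rho$.
    By~\eqref{eq:fiber}, the point $x^0 := (y^0, z^0)$ belongs to~$X^*(G)$.

    For $\varepsilon, r \in (0, 1)$, let
    \[
        G^r := G + \varepsilon r^3 \cos((y - y^0) / r) \one.
    \]
    Then $\norm{G^r - G}_3 \le \varepsilon$, and $u_0^{G^r}(x^0) \le 2 \varepsilon r^3$ by~\eqref{eq:u0 stable}.
    The coordinates are unchanged, and $p_{yy}$ becomes $p_{yy} - \varepsilon r \cos((y - y^0) / r)$.
    As $p_{yy}$ is Lipschitz continuous and vanishes at~$x^0$, this is negative on $B(x^0, \theta r)$ for some $\theta > 0$ independent of~$r$.
    Thus $u_0^{G^r}(x^0) / \dist(x^0, X^*(G^r))^2 \to 0$ as $r \searrow 0$.

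    It follows that, for each $c > 0$, the set~$\mathcal{E}_c$ of maps satisfying~\eqref{eq:EB} has no interior point near~$F$.
    This set is closed.
    Indeed, if $G^j \to G$, then by~\eqref{eq:coercive} and~\eqref{eq:u0 stable} any sequence of points of~$X^*(G^j)$ has a cluster point in~$X^*(G)$, so that $\dist(x, X^*(G)) \le \liminf_j \dist(x, X^*(G^j))$.
    Hence $\bigcup_{j \ge 1} \mathcal{E}_{1 / j}$ is meager near~$F$.
\end{proof}

In the remaining two cases, every exponent below three fails on an open set.
We say that $G$ has \emph{at most cubic growth} if there are $C, \theta > 0$ and a bounded family of points $x_r \in S$ such that
\[
    u_0^G(x_r) \le C r^3 \quad \text{and} \quad \dist(x_r, X^*(G)) \ge \theta r \quad \text{for all small } r > 0.
\]

\begin{proposition} \label{prop:constraint}
    Let $m = 3$ and $S = \{ x \in \setR^3 \mid x_1 \ge 0 \}$.
    All maps in some nonempty open subset of~$\cF^4$ have at most cubic growth.
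\end{proposition}
\begin{proof}
    Take $d = 3$, and let $G$ be near~$F$, so that $5 \le p_{yyy} \le 7$ on~$D$.
    For small $r > 0$, the map $z \mapsto (p_y, p_{yy})(r, z)$ is $C^1$-close to $z \mapsto (z_1, 2 z_2)$.
    So it takes the value $(0, -r)$ at some~$z_r$ near~$0$.
    For $0 \le y \le \rho$ and $t := y - r \ge -r$, Taylor's formula gives
    \[
        p(y, z_r) - p(r, z_r) \ge -\frac{r}{2} t^2 + \frac{1}{6} \min \{ 5 t^3, 7 t^3 \} \ge -2 r^3.
    \]
    By~\eqref{eq:fiber}, $x_r := (r, z_r)$ satisfies $u_0^G(x_r) \le 2 r^3$.
    For a small $\theta > 0$ independent of~$r$, we have $y > 0$ and $p_{yy} < 0$ on $B(x_r, \theta r)$.
    So this ball does not meet~$X^*(G)$.
\end{proof}

\begin{proposition} \label{prop:dimension}
    Let $m = 18$ and $S = \setR^{17}$.
    All maps in some nonempty open subset of~$\cF^4$ have at most cubic growth.
\end{proposition}
\begin{proof}
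    Write $x = (y, z)$, with $y \in \setR^2$ and $z = (z^1, z^2, z^3) \in (\setR^5)^3$.
    Let $a_1, \dots, a_{16}$ and $h$ be those associated with~$\setR^{15}$.
    Put $\nu(y) := (y_1, y_2, y_1^2, y_1 y_2, y_2^2)^\T$ and, for $j = 1, 2, 3$,
    \[
        \kappa_j(y) := \re \big( \mathrm{e}^{2 \pi \mathrm{i} j / 3} (y_1 + \mathrm{i} y_2)^3 \big), \qquad \tilde{p}_j(y, z) := \kappa_j(y) + \nu(y)^\T z^j.
    \]
    The eighteen model objectives are $\tilde{p}_1 + a_i^\T z$ for $i = 1, \dots, 16$, together with $\tilde{p}_2$ and~$\tilde{p}_3$.
    We have $\max_j \kappa_j(y) \ge \norm{y}^3 / 2$ and $\kappa_1(y) \ge -\norm{y}^3$.
    Moreover, for real numbers $t_1, t_2, t_3$ and $t \ge 0$,
    \begin{equation} \label{eq:average}
        \max \{ t_1 + t, t_2, t_3 \} \ge \frac{3}{4} \max_j t_j + \frac{1}{4} (t_1 + t).
    \end{equation}
    Hence $\max_i \tilde{F}_i \ge \norm{y}^3 / 8 + h(z) / 4 - \norm{\nu(y)} \norm{z}$, which is positive on a punctured neighborhood of~$0$.

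    Let $G$ be near~$F$ in~$\cF^4$.
    As before, we replace~$z$ by the map~$Z$ formed from the first sixteen objectives of~$G$.
    On a small fixed cube, the objectives keep their form, with $\tilde{p}_j$ replaced by a $C^4$-close function~$p_j$.
    As $\nabla_z p_j$ is small there, \eqref{eq:h} gives
    \[
        \abs{p_j(y, z) - p_j(y, z')} \le h(z - z') / 4.
    \]
    The map sending~$z$ to the Taylor coefficients of degrees one and two of the three functions $p_j(\cdot, z)$ at $y = 0$ is $C^1$-close to the identity.
    So, for small $r > 0$, there is~$z_r$ near~$0$ at which the terms of these degrees add up to $-r \norm{y}^2$ for each~$j$.
    The third $y$-derivatives of~$p_j$ are close to those of~$\kappa_j$, and thus
    \[
        p_j(y, z) - p_j(0, z_r) \ge \kappa_j(y) - r \norm{y}^2 - \frac{1}{16} \norm{y}^3 - \frac{1}{4} h(z - z_r).
    \]
    Let $x_r := (0, z_r)$.
    By~\eqref{eq:average}, $\phi_G(x_r, (y, z)) \ge \norm{y}^3 / 16 - r \norm{y}^2$ on the cube.
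    Hence $u_0^G(x_r) \le C r^3$.

    Now let $(y, z) \in B(x_r, \theta r)$, where $\theta \in (0, 1)$.
    Taylor's formula gives
    \begin{equation} \label{eq:expansion}
        p_j(y + \eta, z) - p_j(y, z) \le A_j(\eta) + K_j(\eta) - (1 - C \theta) r \norm{\eta}^2 + C \norm{\eta}^4.
    \end{equation}
    Here $A_j$ is linear with norm at most $C \theta r$, $K_j$ is a cubic form close to~$\kappa_j$, and $C$ is independent of $\theta$ and~$r$.
    Consider the planar maps
    \[
        A := (A_1 - A_3, A_2 - A_3) \quad \text{and} \quad K := (K_1 - K_3, K_2 - K_3).
    \]
    The map $(\kappa_1 - \kappa_3, \kappa_2 - \kappa_3)$ is complex cubing followed by an invertible real linear map.
    So, on the unit circle, $K$ is bounded away from zero and has winding number~$\pm 3$.

    If $A$ is invertible, its winding number is~$\pm 1$, so the straight homotopy from $A$ to~$K$ vanishes somewhere on the circle.
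    This gives a unit vector~$\eta_0$ and $t > 0$ with $A(\eta_0) + t^2 K(\eta_0) = 0$, and then $t^2 \le C \theta r$.
    At $\eta = \pm t \eta_0$, the three odd functions $A_j + K_j$ have a common value, which is nonpositive for one of the signs.
    For this sign and a small fixed~$\theta$, the right-hand side of~\eqref{eq:expansion} is negative for every~$j$.

    If $A$ is singular, choose a unit vector $\eta_0 \in \ker A$ with $A_3(\eta_0) \le 0$.
    The same conclusion then holds at $\eta = t \eta_0$ for small $t > 0$.
    In both cases, all eighteen objectives decrease, so $B(x_r, \theta r)$ does not meet~$X^*(G)$.
\end{proof}

\section{Conclusion}
We proved that the merit function~$u_0$ provides a global quadratic error bound for an open and dense set of unconstrained problems in~$\cF^4$ when $n \ge 2m - 3$, although the proximal-PL inequality fails on open sets of such problems.
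We also showed that this genericity can be lost with one derivative fewer, with one linear constraint, or with too many objectives.
Under the proximal-PL inequality, we determined the best constant in the bound on the distance.

The constant in Theorem~\ref{thm:main} is not explicit.
In addition, the theorem concerns only the error bound: by Example~\ref{ex:PL}, the global convergence of the iterates of~$W_L$ to~$X^*$, which~\cite{TFY} also derives from the proximal-PL inequality, is not generic.
Finally, we do not claim that the threshold $2m - 3$ is exact, and we leave open the classification of the pairs $(m, n)$ below it for which the quadratic bound is generic.

\end{document}
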